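\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}

\title{Detection Lower Bounds for Sparse PCA\\ against All Semidefinite Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

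\begin{document}
\maketitle

\begin{abstract}
The known Sum-of-Squares (SoS) lower bounds for detecting a sparse principal component are integrality gaps: they show that a relaxation has a large value on pure noise. As Ma and Wigderson pointed out, the value could be larger still when a spike is present, so that a well placed threshold would detect it. We rule this out in high dimension, for SoS and for every other semidefinite program of comparable size.

Consider $n$ Gaussian samples in dimension $p$ with a $k$-sparse spike of constant strength, where $nk^4\le p^{1-\eps}$. We prove that if $n\le ck^2\log p/\ell$ and $1\le\ell\le ck$, then for \emph{every} set of data matrices with a semidefinite description of size $p^\ell$, adding the spike to the noise changes membership in the set with probability at most $p^{-c}$. There is no assumption on margin, symmetry or coefficients, and the trade-off between $n$ and $\ell$ is optimal up to constants. We deduce that the optimal value of any relaxation of this size has the same law with and without the spike, up to $p^{-c}$ in total variation. In particular, with $O(k\log p)$ samples no function of the SoS value detects the spike until the degree is $\Omega(k)$.
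\end{abstract}

\section{Introduction}

We first explain why an integrality gap is not a lower bound for detection. We then describe the tests against which we prove such a bound, and recall what is known about Sparse PCA.

\subsection{Refutation vs.\ detection}

Many statistical problems seem to need far more samples once the algorithm has to be efficient. Much of the unconditional evidence comes from lower bounds for convex relaxations. Such a bound usually says that on pure noise the value of the relaxation is as large as that of a planted solution. The relaxation then cannot \emph{refute} the presence of a signal.

It may still \emph{detect} the signal. For example, the top eigenvalue of the empirical covariance matrix is a relaxation of the top sparse eigenvalue. Take $n$ samples in dimension $p=10^4n$ and a spike of strength $\lambda=200$. On pure noise the top eigenvalue is about $(1+\sqrt{p/n})^2=10201$, fifty times the value $1+\lambda$ of the planted vector. Yet $\lambda>\sqrt{p/n}$, so the spike raises the top eigenvalue, and a suitable threshold detects it with probability tending to one~\cite{BS06}.

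Ma and Wigderson~\cite[Section 3]{MW15} noticed this issue in their degree-4 SoS lower bound for Sparse PCA. Their theorem covers thresholds up to a constant multiple of the planted value, and they remark that higher thresholds call for an analysis of the program under the planted distribution. The obstacle is precision. The value of a relaxation can have relative fluctuations as small as $1/\sqrt{np}$. Even knowing it up to a factor $1+o(1)$ under both hypotheses would not tell us whether it separates them.

\subsection{Semidefinite tests}

We study all thresholds of all programs at once. A \emph{semidefinite test} of size $r$ asks whether the data lies in a fixed convex set, described by an $r\times r$ linear matrix inequality with any number of auxiliary variables. The set need not come from a relaxation, and it may be tailored to the two hypotheses. This model contains diagonal thresholding, the top eigenvalue, the standard SDP relaxation~\cite{dAGJL07} and each level of the SoS hierarchy, all with arbitrary thresholds. It contains sublevel sets of input-convex neural networks~\cite{AXK17} of any depth. At size $p^{O(k)}$ it contains a statistically optimal test. It is thus a natural setting for the trade-offs between sample size and convex computation proposed by Chandrasekaran and Jordan~\cite{CJ13}.

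Superpolynomial lower bounds on the size of arbitrary semidefinite relaxations were first proved by Lee, Raghavendra and Steurer~\cite{LRS15}. They were recently made exponential by Kothari and Lin~\cite{KL26}; see also~\cite{BI26}. These results concern worst-case approximation. Unconditional bounds for detection are known for other classes of tests, including eigenvalue tests~\cite{MRZ15,CL26} and, for certain problems, tests based on low-degree polynomials~\cite{DKLP25,HKKLMT26}.

\subsection{Sparse PCA}

In the spiked covariance model~\cite{Joh01} we see $n$ samples from $N(0,I+\lambda vv^T)$, where $v\in\R^p$ is a $k$-sparse unit vector. For constant $\lambda$ and large $p$, detection takes about $k\log p$ samples~\cite{BR13a}, while the known polynomial-time methods need about $k^2\log p$. Search over $\ell$ coordinates interpolates between the two: it takes time $p^{O(\ell)}$ and $O(k^2\log p/\ell)$ samples~\cite{DKWB24,HSV20}. Low-degree calculations suggest that this trade-off is essentially optimal~\cite{DKWB24}. Reductions from Planted Clique~\cite{BR13b,GMZ17,BB19} give conditional evidence at its polynomial-time end.

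For SoS, degree 2 was treated in~\cite{BR13a,KNV15} and degree 4 in~\cite{MW15}. Hopkins et al.~\cite{HKPRSS17}, in the Wigner version of the model, and Potechin and Rajendran~\cite{PR20} reached degree $p^{\Omega(\delta)}$ when the problem is a factor $p^{\delta}$ inside the hard regime. As far as testing is concerned, all of these are bounds on refutation. We are not aware of an earlier unconditional bound against arbitrary thresholds, even at degree 2.

\subsection{Our contribution}

We determine the sample complexity of semidefinite tests when $nk^4\le p^{1-\eps}$. For constant $\lambda$ this covers all $p\ge k^7$, and the answer for size $p^{\Theta(\ell)}$ is
\[
n=\Theta\!\left(\frac{k^2\log p}{\ell}\right),\qquad 1\le \ell\le ck .
\]
Below this bound a test almost always gives the same answer on the noise and on that very noise plus the spike (Theorem~\ref{thm:detect}). We also supply the analysis under the planted distribution that~\cite{MW15} asks for: the exact value of any small relaxation has asymptotically the same law under both hypotheses (Theorem~\ref{thm:value}). At $n=O(k\log p)$ this gives the degree $\Omega(k)$ suggested at the end of~\cite{MW15}, against any use of the value. Our assumption on $p$ is stronger than that of the refutation bounds above, and we do not know how to remove it.

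Earlier proofs build a pseudo-distribution over \emph{solutions} that makes noise look planted. We build one over \emph{data sets}. Its mean is essentially the planted data, but it only involves data sets carrying $O(\ell)$ rows of the spike, which look like noise. Averaging their certificates of membership produces a certificate for the planted data. To show that this signed average is almost positive semidefinite (PSD), we use a decomposition of smoothed PSD-valued functions due to Kothari and Lin~\cite{KL26}. Smoothing normally costs a margin. The main point is that here it can be made so slight that, by Ball's bound on Gaussian surface area~\cite{Bal93}, no convex set notices it.

\noindent{\bf Organization:} Section~\ref{sec:model} defines the model and Section~\ref{sec:results} states the results. Section~\ref{sec:design} designs the pseudo-distribution and derives a general lower bound from its properties. The main theorems are proved in Section~\ref{sec:proofs}. Section~\ref{sec:analysis} analyzes the pseudo-distribution, and Section~\ref{sec:local} verifies the condition we need on the signal. Section~\ref{sec:tools} collects general tools, and Section~\ref{sec:conclusion} lists open problems.

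\section{Formal description of the model and problem}\label{sec:model}

\paragraph{Notation:} Data sets are $p\times n$ matrices, with one row per variable and one column per sample. We put $N=np$ and write $\gamma$ for the standard Gaussian measure on $\R^{p\times n}=\R^N$. The letters $\xi,\zeta$ denote independent samples from $\gamma$. The norm $\|\cdot\|$ is always Euclidean, so for matrices it is the Frobenius norm. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants in all proofs. We fix $\eps\in(0,1)$ and assume that $p$ is sufficiently large in terms of $\eps$.

\subsection{The detection problem}

Let $v$ be uniform among the vectors in $\{0,\pm1/\sqrt k\}^p$ with exactly $k$ nonzero entries, and let $g\sim N(0,I_n)$, with $v,g,\xi$ independent. The task is to distinguish
\[
H_0:\ X=\xi \qquad\text{from}\qquad H_1:\ X=\xi+\sqrt\lambda\, vg^T .
\]
Under $H_1$ and given $v$, the columns of $X$ are independent $N(0,I+\lambda vv^T)$ vectors. We write $\hS=XX^T/n$.

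\subsection{Semidefinite tests and relaxations}

\begin{definition}[size]
A set $K\subseteq\R^N$ has \emph{size} at most $r$ if
\[
K=\{x:\ \text{there is } y \text{ with } (x,y)\in\cL \text{ and } \cA(x,y)\succeq0\}
\]
for some affine subspace $\cL$ of $\R^N\times\R^{N'}$, with $N'$ arbitrary, and some affine map $\cA$ into the symmetric $r\times r$ matrices. The associated \emph{semidefinite test} outputs $\one_K(X)$. Either output may stand for either hypothesis.
\end{definition}

Sizes add under intersection. They do not grow under translation, scaling, or fixing some coordinates.

A \emph{relaxation} is any nonempty bounded set $\cM$ of PSD $p\times p$ matrices, with size defined in the same way. Its value is
\[
\val_\cM(X)=\sup_{M\in\cM}\ip{M,\hS}.
\]
For degree-$d$ SoS, $\cM$ is the set of second pseudo-moment matrices subject to $\|x\|^2=k$ and $x_i^3=x_i$. Its size is at most $p^{2d}$, even with the $\ell_1$ constraints of~\cite{MW15} imposed in every degree. If $\cM$ has size $r$, then each set $\{X:\val_\cM(X)\le t\}$ has size at most $r+p+n+1$ (Lemma~\ref{lem:dual}).

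\section{Main Results}\label{sec:results}

\subsection{Lower bounds for the detection problem}

\begin{theorem}\label{thm:detect}
For every $\eps\in(0,1)$ there is $c>0$ such that the following holds for all large $p$. Let $\ell\ge1$ and suppose that
\begin{equation}\label{eq:regime}
nk^4\le p^{1-\eps},\qquad \lambda\ell\le ck,\qquad n\le \frac{c\,k^2\log p}{\lambda^2\ell}.
\end{equation}
Then every $K\subseteq\R^{p\times n}$ of size at most $p^\ell$ satisfies
\[
\Pr\left[\one_K(\xi)\ne\one_K(\xi+\sqrt\lambda\,vg^T)\right]\le p^{-c}.
\]
In particular, the two error probabilities of the test sum to at least $1-p^{-c}$.
\end{theorem}

The theorem compares the hypotheses on the same noise. By a union bound, it therefore also defeats an arbitrary function of $p^{c/2}$ such tests. The bound on $n$ is optimal, because the search of~\cite{DKWB24,HSV20} can be written as a semidefinite test.

\begin{proposition}\label{prop:upper}
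Let $1\le\ell\le\min\{k,k/\lambda\}$ be an integer, and let $n\ge Ck^2\log p/(\lambda^2\ell)$. Then some test of size $(n+1)(2p)^\ell$ has both error probabilities at most $1/p$.
\end{proposition}

\subsection{The value of a relaxation under the planted distribution}

One could hope to use the value of a relaxation in a cleverer way than by thresholding, for instance through its low-order digits. This does not help.

\begin{theorem}\label{thm:value}
For every $\eps\in(0,1)$ there is $c>0$ such that the following holds for all large $p$. If $\ell\ge1$, \eqref{eq:regime} holds, and $\cM$ is a relaxation of size at most $p^\ell$, then the laws of $\val_\cM(X)$ under $H_0$ and under $H_1$ are within $p^{-c}$ in total variation.
\end{theorem}

For example, let $\lambda=1$, $p\ge k^7$ and $n\le Bk\log p$ for a constant $B\ge1$. For large $B$ the problem is statistically solvable. But~\eqref{eq:regime} holds with $\eps=1/8$ and $\ell=ck/B$. So for large $k$, every semidefinite test needs size $p^{\Omega(k)}$, and the SoS value is uninformative up to degree $\Omega(k)$.

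\subsection{Extensions and limits of the model}\label{sec:ext}

Both theorems come from a general result on signals that occupy few rows (Theorem~\ref{thm:general}). Here is its consequence for Gaussian submatrix detection.

\begin{theorem}\label{thm:sub}
There is $c>0$ such that the following holds for all large $p$. Let $k\le p^{1/7}$, $\ell\ge1$ and $\mu^2\ell\le c\log p$. Let $\xi$ be a standard Gaussian $p\times p$ matrix, and let $S$ equal $\mu$ on a uniformly random $k\times k$ submatrix and $0$ elsewhere. Then $\Pr[\one_K(\xi)\ne\one_K(\xi+S)]\le p^{-c}$ for every $K$ of size at most $p^\ell$.
\end{theorem}

Theorem~\ref{thm:detect} also holds for noise $W+a\xi$, where $a>0$ and $W$ is any independent random matrix, with $\lambda/a^2$ in place of $\lambda$ in~\eqref{eq:regime}. To see this, condition on $W$, then translate and scale $K$. Some smoothness of the noise is necessary: for $\pm1$ noise the cube $[-1,1]^N$ detects the spike.

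One natural extension runs into a barrier. Every ReLU network is a difference $f_1-f_2$ of convex functions whose epigraphs have size linear in the number of units; see~\cite{HL24}. Such networks simulate Boolean circuits. Ruling out tests that compare the values of \emph{two} small convex programs with each other would therefore prove a superpolynomial circuit lower bound.

\section{Design of the pseudo-distribution}\label{sec:design}

We work with a general signal. Let $Z$ be a random $k\times n$ matrix with rows $Z_1,\dots,Z_k$, called the \emph{pattern}. Let $\iota:[k]\to[p]$ be a uniformly random injection, with $Z,\iota,\xi$ independent. For $U\subseteq[k]$, let $S_U$ be the $p\times n$ matrix that has $Z_i$ in row $\iota(i)$ for each $i\in U$ and is zero elsewhere. The signal is $S=S_{[k]}$. Set
\[
q=\lceil 8/\eps\rceil+1,\qquad \Lambda=p^{\eps/4},\qquad \theta=p^{-\eps/16},\qquad \eta=\theta^2/\sqrt N .
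\]
We need only that a few rows of the pattern are hard to tell from noise.

\begin{condition}[local pseudorandomness of order $D$]\label{con:local}
With $Z^1,\dots,Z^q$ independent copies of $Z$,
\begin{align}
&\E\ip{Z_i,u}^2\le\|u\|^2 &&\text{for all } i\in[k],\ u\in\R^n, \tag{P1}\label{P1}\\
&\E\exp\Big(\sum_{a<b}\sum_{i\in U}\ip{Z_i^a,Z_i^b}\Big)\le p^{|U|} &&\text{for all } U\subseteq[k] \text{ with } |U|\le D. \tag{P2}\label{P2}
\end{align}
\end{condition}

\begin{theorem}\label{thm:general}
Suppose that $nk^4\le p^{1-\eps}$ and that $Z$ satisfies Condition~\ref{con:local} for an integer $D\ge1$. If $K$ has size at most $r$, where $1\le r\le p^{-4}\theta^{-D/2}$, then
\[
\Pr[\one_K(\xi)\ne\one_K(\xi+S)]\le C\theta .
\]
\end{theorem}

These hypotheses are in force in this section and in Section~\ref{sec:analysis}. They imply $\theta^{D/2}\le p^{-4}$.

For $t\ge0$ put $\rho_t=e^{-t}$ and $\sigma_t=\sqrt{1-e^{-2t}}$, and let
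\[
P_tF(x)=\E_\zeta F(\rho_tx+\sigma_t\zeta)
\]
be the Ornstein--Uhlenbeck semigroup. We abbreviate $\rho=\rho_\eta$ and $\sigma=\sigma_\eta$. The parameters satisfy
\begin{equation}\label{eq:par}
N^{1/4}\sqrt\eta=\theta,\qquad \frac{\Lambda k^2}{\eta p}\le\theta^2,\qquad \frac1p\le\sqrt\eta\le\sigma\le\frac\sigma\rho\le2\sqrt\eta .
\end{equation}
The first relation makes smoothing for time $\eta$ too weak to affect a convex set. The second makes it strong enough that a smoothed function barely depends on $k$ random rows. The assumption on $p$ is what lets us have both.

\subsection{Approximate certificates}

For a function $F$ on $\R^N$ with values in a Euclidean space, define the finite differences
\[
\Delta_UF(x,S)=\sum_{V\subseteq U}(-1)^{|U|-|V|}F(x+S_V).
\]
M\"obius inversion gives $F(x+S_V)=\sum_{U\subseteq V}\Delta_UF(x,S)$. We truncate the expansion of $F(x+S)$ at order $D$, and apply the truncation to smoothed functions:
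\[
\cI F(x,S)=\sum_{|U|\le D}\Delta_UF(x,S),\qquad\qquad \pE[G]=\cI(P_\eta G)(\xi,S).
\]
Thus $\pE$ integrates against a signed measure on data sets, which depends on $\xi$ and $S$. It is a combination of Gaussians centered at the points $\rho(\xi+S_V)$ with $|V|\le D$, yet its mean is $\rho(\xi+S)$.

The next two lemmas are proved in Section~\ref{sec:analysis}. The first says that restricting $\pE$ to a set hardly moves its mean. The second says that $\pE$ almost preserves positivity.

\begin{lemma}\label{lem:mean}
Let $K_1\subseteq\R^N$ be a fixed bounded Borel set and let $w=P_\eta\one_{K_1}$. With probability $1-O(\theta)$,
\[
\big|\pE[\one_{K_1}]-w(\xi)\big|\le\tfrac14\qquad\text{and}\qquad
\big\|\pE[x\one_{K_1}]-\rho(\xi+S)\,\pE[\one_{K_1}]\big\|\le3\sigma .
\]
\end{lemma}

\begin{lemma}\label{lem:psd}
Let $A$ be a fixed Borel function from $\R^N$ to PSD matrices of any dimension, with $\tr A\le1$ everywhere. Then $\pE[A]\succeq-\delta I$ for a random variable $\delta\ge0$ with $\E\delta\le\theta^{D/2}$.
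\end{lemma}

\subsection{Exact certificates}

We apply $\pE$ to certificates of membership. The result is almost PSD, and we repair it by adding a small multiple of the average certificate.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume that $K$ is nonempty.

\emph{Step 1: normalizing the certificates.} Let $(\cL,\cA)$ be a description of $\rho K$ of size at most $r$. For $x\in\rho K$, let $y(x)$ be the feasible $y$ of least norm. It is unique and semialgebraic in $x$, hence Borel. Put $Q(x)=\cA(x,y(x))\succeq0$. Choose a bounded Borel set $K_0\subseteq\rho K$ on which $y$ is bounded and with $\gamma(\rho K\setminus K_0)\le\theta$. Let
\[
\bar Q=\int_{K_0}Q\,d\gamma,
\]
and let $H$ be the pseudo-inverse of $\bar Q^{1/2}$. For almost every $x\in K_0$ we have $\ker\bar Q\subseteq\ker Q(x)$, and so
\begin{equation}\label{eq:conj}
Q(x)=\bar Q^{1/2}\,\big(HQ(x)H\big)\,\bar Q^{1/2}.
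\end{equation}
Let $K_1$ consist of those $x\in K_0$ that satisfy~\eqref{eq:conj} and $\tr(HQ(x)H)\le r/\theta$. Since $\int_{K_0}\tr(HQH)\,d\gamma\le r$, Markov's inequality gives $\gamma(\rho K\setminus K_1)\le2\theta$.

Apply Lemma~\ref{lem:psd} to $A=(\theta/r)HQH\one_{K_1}$. We have $\delta r/\theta\le p^{-3}$ except with probability $rp^3\theta^{D/2}/\theta\le1/(p\theta)\le\theta$. In that case~\eqref{eq:conj} gives
\begin{equation}\label{eq:almost}
\pE[Q\one_{K_1}]\succeq-p^{-3}\bar Q .
\end{equation}

\emph{Step 2: the repair.} Let $w=P_\eta\one_{K_1}$. Let $\mathcal G$ be the event that~\eqref{eq:almost} holds, both conclusions of Lemma~\ref{lem:mean} hold, and $\sqrt N+\|\xi+S\|\le p^2$. By~\eqref{P1}, $\E\|\xi+S\|^2\le N+kn\le2p^2$. Hence $\Pr[\mathcal G]=1-O(\theta)$.

Suppose that $\mathcal G$ occurs and $w(\xi)\ge1/2$. Consider the linear functional
\[
\nu(G)=\pE[G\one_{K_1}]+p^{-3}\int_{K_0}G\,d\gamma .
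\]
Then $\nu(1)\ge1/4$, and $\nu(Q)\succeq0$ by~\eqref{eq:almost}. Put $\bar x=\nu(x)/\nu(1)$ and $\bar y=\nu(y)/\nu(1)$. Affine maps commute with $\nu/\nu(1)$, so $(\bar x,\bar y)\in\cL$ and $\cA(\bar x,\bar y)=\nu(Q)/\nu(1)\succeq0$. That is, $\bar x\in\rho K$. Moreover,
\[
\|\bar x-\rho(\xi+S)\|\le4\Big(3\sigma+p^{-3}\big(\sqrt N+\|\xi+S\|\big)\Big)\le16\sigma .
\]
By~\eqref{eq:par}, it follows that $\dist(\xi+S,K)\le32\sqrt\eta$.

\emph{Step 3: the signal rarely moves the data out of $K$.} Condition on $S$ and apply Lemma~\ref{lem:convex}(a) to $K-S$. The probability that $\xi+S$ is outside $K$ but within distance $32\sqrt\eta$ of it is at most $128\theta$.

It remains to consider the case $w(\xi)<1/2$. Let $\xi'=\rho\xi+\sigma\zeta$, which has law $\gamma$. Then $1-w(\xi)=\Pr[\xi'\notin K_1\mid\xi]$, so
\begin{align*}
\Pr[\xi\in K,\ w(\xi)<\tfrac12]&\le2\Pr[\xi\in K,\ \xi'\notin K_1]\\
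&\le2\big(\Pr[\xi\in K,\ \xi'\notin K]+\gamma(K\setminus\rho K)+\gamma(\rho K\setminus K_1)\big).
\end{align*}
This is $O(\theta)$ by Lemma~\ref{lem:convex}(b),(c) and~\eqref{eq:par}. Together with Step 2, we get $\Pr[\xi\in K,\ \xi+S\notin K]=O(\theta)$.

\emph{Step 4: the signal rarely moves the data into $K$.} This uses only convexity. By Lemma~\ref{lem:convex}(a), the probability that $\xi\notin K$ and $\dist(\xi,K)\le\sqrt\eta$ is at most $4\theta$. If $\dist(\xi,K)>\sqrt\eta$, there is a unit vector $u=u(\xi)$ with $\ip{u,\xi-x}>\sqrt\eta$ for all $x\in K$. Then $\xi+S\in K$ forces $|\ip{u,S}|>\sqrt\eta$. Write $u_j$ for the rows of $u$. Given $\xi$, \eqref{P1} yields
\[
\E|\ip{u,S}|\le\sum_{i=1}^k\big(\E\|u_{\iota(i)}\|^2\big)^{1/2}=\frac k{\sqrt p}\le\theta\sqrt\eta .
\]
Hence $\Pr[\xi\notin K,\ \xi+S\in K]\le5\theta$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

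\begin{proof}[Proof of Theorem~\ref{thm:detect}]
The spike $\sqrt\lambda\,vg^T$ is the signal with pattern $Z_i=s_i\sqrt{\lambda/k}\,g$, for independent random signs $s_i$. Condition on the signs. Take $D=\lceil160\ell/\eps\rceil$, so that $p^{-4}\theta^{-D/2}\ge p^{5\ell-4}\ge p^\ell$. If $c$ is small in terms of $\eps$, then~\eqref{eq:regime} implies the hypotheses of Lemma~\ref{lem:spike}, and Condition~\ref{con:local} holds. Theorem~\ref{thm:general} bounds the probability by $Cp^{-\eps/16}\le p^{-c}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
The function
\[
f(X)=\sqrt{\val_\cM(X)}=\sup_{M\in\cM}\|M^{1/2}X\|/\sqrt n
\]
is a seminorm. By Lemma~\ref{lem:dual} its sublevel sets have size at most $p^\ell+p+n+1\le p^{2\ell}$. Let $c_0$ be the constant of Theorem~\ref{thm:detect}, and take $c=c_0/5$. That theorem applies with $2\ell$ in place of $\ell$, and gives the hypothesis of Lemma~\ref{lem:tv} with $J=\lfloor p^{c_0/4}\rfloor$. The total variation distance is therefore $O(p^{-c_0/4}\log(NJ))\le p^{-c}$.
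\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $\eps=1/20$ and $n=\lceil k^2p^{1/20}\rceil$, so that $nk^4\le2p^{6/7+1/20}\le p^{1-\eps}$. Choose the columns of the submatrix in two stages: first a uniform set $T'\subseteq[p]$ of size $n$, then a uniform $T\subseteq T'$ of size $k$. Condition on $T'$ and on the noise outside the columns $T'$. The corresponding section of $K$ is a subset of $\R^{p\times n}$ of size at most $p^\ell$, and the signal has pattern $Z_i=\mu\one_T$. For small $c$, Lemma~\ref{lem:block} gives Condition~\ref{con:local} with $D=\lceil160\ell/\eps\rceil$. Now apply Theorem~\ref{thm:general}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Put $s=\lambda\ell/k\le1$. Let $K$ be the set of $X$ with $\|X^Tu\|^2\le n(1+s/2)$ for all unit vectors $u\in\{0,\pm1/\sqrt\ell\}^p$. There are at most $(2p)^\ell$ constraints, each of size $n+1$. Under $H_0$, each $\|X^Tu\|^2$ is a $\chi_n^2$ variable. Under $H_1$, a vector $u$ that agrees in sign with $v$ on $\ell$ coordinates of its support has $\|X^Tu\|^2\sim(1+s)\chi_n^2$. Either error requires a relative deviation of at least $s/4$ in one of these variables. For each variable this has probability at most $2e^{-\Omega(ns^2)}$. Since $ns^2\ge C\ell\log p$, a union bound finishes the proof.
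\end{proof}

\section{Analysis of the pseudo-distribution}\label{sec:analysis}

Let $a_j(F)=\sum_{|U|=j}\|\Delta_UF\|$, evaluated at a pair $(x,S)$ that we often suppress. These quantities measure how far $\cI$ is from being multiplicative. Multiplying the M\"obius expansions of $F$ and $G$ shows that $\Delta_U(FG)=\sum_{U_1\cup U_2=U}\Delta_{U_1}F\,\Delta_{U_2}G$. So $(\cI F)(\cI G)-\cI(FG)$ is the sum of the products $\Delta_{U_1}F\,\Delta_{U_2}G$ with $|U_1|,|U_2|\le D<|U_1\cup U_2|$. For scalar or matrix valued functions this gives
\begin{equation}\label{eq:prod}
\|(\cI F)(\cI G)-\cI(FG)\|\le\sum_{\substack{1\le i,j\le D\\ i+j>D}}a_i(F)\,a_j(G).
\end{equation}
We will show that $a_j(F)$ decays geometrically when $F$ is smooth. The following change of measure is the only use of~\eqref{P2}.

\begin{lemma}\label{lem:change}
Fix $\iota$. Let $|V|\le j\le D$ and $0\le\kappa\le1$, and let $\phi:\R^N\to[0,1]$ be Borel. Then
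\[
\E\phi(\xi+\kappa S_V)\le\Lambda^j\,\E\phi(\xi)+p^{-j}.
\]
\end{lemma}

\begin{proof}
Replacing $\phi(x)$ by $\E_\zeta\phi(\kappa x+\sqrt{1-\kappa^2}\,\zeta)$ reduces the claim to $\kappa=1$. The density of $\xi+S_V$ with respect to $\gamma$ is $L(x)=\E_Z\exp(\ip{x,S_V}-\|S_V\|^2/2)$. Expanding $L^q$ with independent copies of $Z$ and integrating over $x$, we see that $\E L(\xi)^q$ is the left side of~\eqref{P2} for the set $V$. So it is at most $p^j$. Now integrate the inequality $L\phi\le\Lambda^j\phi+\Lambda^{-j(q-1)}L^q$, and use $\Lambda^{q-1}\ge p^2$.
\end{proof}

\begin{lemma}\label{lem:diff}
Let $F=P_\tau B$, where $0<\tau\le\eta$ and $B$ is Borel with $\|B\|\le1$ everywhere. For $0\le\kappa\le1$ and $1\le j\le D$, the differences at $(\xi,\kappa S)$ satisfy
\[
\big(\E\,a_j(F)^2\big)^{1/2}\le(12\theta)^j\Big(\frac{\eta}{j\tau}\Big)^{j/2}.
\]
\end{lemma}

\begin{proof}
Fix $U$ with $|U|=j$. Then $W=\iota(U)$ is a uniformly random set of $j$ rows. Let $E_i$ average a function over row $i$ with respect to the Gaussian measure, and put
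\[
F_W=\prod_{i\in W}(\mathrm{Id}-E_i)\,F .
\]
Then $\|F_W\|\le2^j$ everywhere. The function $F-F_W$ is a sum of terms, each of which ignores some row of $W$ and so is annihilated by $\Delta_U$. Hence $\Delta_UF=\Delta_UF_W$.

Expand $B=\sum_\alpha\hat B(\alpha)h_\alpha$ in orthonormal Hermite polynomials. The operator $P_\tau$ multiplies $h_\alpha$ by $e^{-\tau|\alpha|}$, and $F_W$ retains those $\alpha$ that are nonzero in every row of $W$. A multi-index $\alpha$ is nonzero in at most $|\alpha|$ rows, so it is retained with probability at most $(|\alpha|/p)^j$. Since $\sum_\alpha\|\hat B(\alpha)\|^2\le1$,
\[
\E\|F_W(\xi)\|^2\le\sup_{z\ge0}\,e^{-2\tau z}\Big(\frac zp\Big)^j=\Big(\frac j{2e\tau p}\Big)^j .
\]
For each $V\subseteq U$, apply Lemma~\ref{lem:change} to $\phi=4^{-j}\|F_W\|^2$, and then average over $\iota$. As $\Delta_UF_W$ has $2^j$ terms,
\[
\E\|\Delta_UF\|^2\le4^j\left[\Big(\frac{\Lambda j}{2e\tau p}\Big)^j+\Big(\frac4p\Big)^j\right]\le\Big(\frac{17\Lambda j}{\tau p}\Big)^j .
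\]
There are at most $(ek/j)^j$ sets $U$. By Minkowski's inequality,
\[
\big(\E\,a_j(F)^2\big)^{1/2}\le\Big(\frac{17e^2\Lambda k^2}{j\tau p}\Big)^{j/2}.
\]
The claim follows from $17e^2<144$ and~\eqref{eq:par}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
All differences are taken at $(\xi,S)$. We have $\pE[\one_{K_1}]=\cI w$. Lemma~\ref{lem:diff} with $\tau=\eta$ gives $\E|\cI w-w(\xi)|\le\sum_{j\ge1}(12\theta)^j=O(\theta)$. The first claim follows by Markov's inequality.

For the second, let $G_t(x)=\E_\zeta[\zeta\,\one_{K_1}(\rho_tx+\sigma_t\zeta)]$. Taking inner products with unit vectors shows that $\|G_t\|\le1$ everywhere. By definition $P_\eta(x\one_{K_1})=\rho\,xw+\sigma G_\eta$, so
\begin{equation}\label{eq:split}
\pE[x\one_{K_1}]=\rho\,\cI(xw)+\sigma\,\cI G_\eta .
\end{equation}

The identity function has $\cI x=\xi+S$, $a_1(x)=\sum_i\|Z_i\|$, and no higher differences. By~\eqref{P1}, $(\E a_1(x)^2)^{1/2}\le k\sqrt n\le p$. So~\eqref{eq:prod}, Cauchy--Schwarz and Lemma~\ref{lem:diff} give
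\[
\E\|\cI(xw)-(\xi+S)\cI w\|\le p(12\theta)^D\le p\,\theta^{D/2}\le p^{-3}.
\]
Since $\sigma\ge1/p$, this norm is at most $\sigma$ except with probability $p^{-2}$.

To treat $G_\eta$, write $\sigma\zeta=\sigma_{\eta/2}(\rho_{\eta/2}\zeta_1+\zeta_2)$ with independent $\zeta_1,\zeta_2\sim\gamma$. Then $\E[\zeta_2\mid\zeta]=(\sigma_{\eta/2}/\sigma)\zeta$, and therefore
\[
P_{\eta/2}G_{\eta/2}(x)=\E[\zeta_2\one_{K_1}(\rho x+\sigma\zeta)]=\frac{\sigma_{\eta/2}}{\sigma}\,G_\eta(x).
\]
As $\sigma/\sigma_{\eta/2}\le\sqrt2$, Lemma~\ref{lem:diff} with $\tau=\eta/2$ gives
\[
\E\|\cI G_\eta-G_\eta(\xi)\|\le\sqrt2\sum_{j\ge1}(17\theta)^j=O(\theta).
\]
So $\|\cI G_\eta\|\le2$ with probability $1-O(\theta)$. Substituting the two bounds into~\eqref{eq:split} proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psd}]
Let $b=\lceil\log_2p\rceil$, $m=bD$ and $\tau=\eta/m$. Lemma~\ref{lem:KL} gives
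\[
P_\eta A=\sum_{t=1}^mP_{(m-t)\tau}(F_t^2)+R,\qquad F_t=P_\tau B_t,
\]
where $B_t$ is symmetric, $\|B_t\|\le1$, and $0\preceq R\preceq4^{-m}I$.

The matrix $\cI R$ is a signed sum of at most $\sum_{j\le D}\binom kj2^j\le(3k)^D$ values of $R$. Since $(3k)^D4^{-m}\le p^{-D}$, we have $\cI R\succeq-\frac12\theta^{D/2}I$.

Now fix $t$ and put $u=(m-t)\tau$. By the definition of $P_u$,
\[
\cI\big(P_u(F_t^2)\big)(\xi,S)=\E_\zeta\,\cI(F_t^2)(\rho_u\xi+\sigma_u\zeta,\ \rho_uS).
\]
The matrix $\cI F_t$ is symmetric, so its square is PSD. By~\eqref{eq:prod}, the displayed matrix is at least $-\delta_tI$, where
\[
\delta_t=\E_\zeta\sum_{\substack{1\le i,j\le D\\ i+j>D}}a_i(F_t)\,a_j(F_t),
\]
with differences taken at $(\rho_u\xi+\sigma_u\zeta,\rho_uS)$. This base point has law $\gamma$ and is independent of $S$, so Lemma~\ref{lem:diff} applies. Put $\theta_1=12\theta\sqrt b\le1$. Using $(D/j)^j\le e^{D/e}\le2^D$,
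\[
\big(\E\,a_j(F_t)^2\big)^{1/2}\le(12\theta)^j(bD/j)^{j/2}\le2^{D/2}\theta_1^j .
\]
By Cauchy--Schwarz, $\E\delta_t\le D^22^D\theta_1^{D+1}$. For large $p$ we have $b\theta_1\le1/2$ and $16\theta_1\le\sqrt\theta$. Hence
\[
\sum_{t=1}^m\E\delta_t\le b\theta_1\,D^3(2\theta_1)^D\le\tfrac12(16\theta_1)^D\le\tfrac12\theta^{D/2}.
\]
Take $\delta=\frac12\theta^{D/2}+\sum_t\delta_t$.
\end{proof}

\section{Local pseudorandomness of the signals}\label{sec:local}

\begin{lemma}\label{lem:spike}
Let $Z_i=s_i\sqrt{\lambda/k}\,g$, with fixed signs $s_i$ and $g\sim N(0,I_n)$. If $q\lambda D\le k/2$ and $q^2\lambda^2nD\le k^2\log p$, then Condition~\ref{con:local} holds with order $D$.
\end{lemma}

\begin{proof}
Property~\eqref{P1} holds because $\lambda\le k$. Let $|U|\le D$ and $s=\lambda|U|/k$, so that $qs\le1/2$. The exponent in~\eqref{P2} is $s\sum_{a<b}\ip{g^a,g^b}$. It is a sum of $n$ independent copies of $\frac s2z^T(\one\one^T-I)z$, with $z\sim N(0,I_q)$. The matrix $\one\one^T-I$ has the eigenvalue $q-1$ once and the eigenvalue $-1$ with multiplicity $q-1$. So the expectation equals
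\[
\big[(1-(q-1)s)(1+s)^{q-1}\big]^{-n/2}\le\exp(q^2ns^2)\le p^{|U|}.
\]
The first inequality uses $-\log(1-x)\le x+x^2$ and $\log(1+x)\ge x-x^2/2$ on $[0,1/2]$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $n\ge k^2p^{1/20}$, and let $Z_i=\mu\one_T$ for a uniformly random $k$-subset $T$ of $[n]$. If $q\mu^2D\le\frac1{40}\log p$, then Condition~\ref{con:local} holds with order $D$.
\end{lemma}

\begin{proof}
The matrix $\E\one_T\one_T^T$ has nonnegative entries and row sums $k^2/n$. Since $\mu^2k^2/n\le1$, this gives~\eqref{P1}. Property~\eqref{P2} is trivial for $U=\emptyset$. Otherwise its exponent is
\[
\mu^2|U|\sum_{a<b}|T_a\cap T_b|\le\frac{\log p}{40}\sum_bY_b,\qquad Y_b=\Big|T_b\cap\bigcup_{a<b}T_a\Big| .
\]
Given the earlier sets, $Y_b$ is hypergeometric with mean at most $qp^{-1/20}$. By comparison with a binomial variable~\cite[Theorem 4]{Hoe63}, the conditional expectation of $p^{Y_b/40}$ is at most $\exp(qp^{-1/40})$. So the left side of~\eqref{P2} is at most $\exp(q^2p^{-1/40})\le2\le p^{|U|}$.
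\end{proof}

\section{Toolbox}\label{sec:tools}

The following decomposition is due to Kothari and Lin~\cite[Section 1.2]{KL26}, who state it on the Boolean cube. We repeat their argument in Gaussian space.

\begin{lemma}\label{lem:KL}
Let $A$ be a Borel PSD-valued function with $\tr A\le1$ everywhere. For $\tau>0$ and an integer $m\ge1$,
\[
P_{m\tau}A=\sum_{t=1}^mP_{(m-t)\tau}\big((P_\tau B_t)^2\big)+R,
\]
where each $B_t$ is symmetric, $\|B_t\|\le1$, and $0\preceq R\preceq4^{-m}I$ everywhere.
\end{lemma}

\begin{proof}
Let $R_0=A$, $B_t=R_{t-1}^{1/2}$ and $R_t=P_\tau R_{t-1}-(P_\tau B_t)^2$. The identity follows by telescoping, with $R=R_m$. At each point, $R_t=\E(B-\E B)^2$ for the random matrix $B=B_t(\rho_\tau x+\sigma_\tau\zeta)$. Thus $0\preceq R_t\preceq P_\tau R_{t-1}$, and by induction $\|B_t\|^2=\tr R_{t-1}\le1$. If $R_{t-1}\preceq a^2I$ everywhere, then $0\preceq B\preceq aI$, and $R_t\preceq\E(B-\frac a2I)^2\preceq\frac{a^2}4I$.
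\end{proof}

Part (a) of the next lemma is the integrated form of Ball's theorem~\cite{Bal93} that convex sets have Gaussian surface area at most $4N^{1/4}$. Part (b) is a standard consequence (see~\cite{KOS08}), which we derive by Pisier's rotation argument~\cite{Pis86}.

\begin{lemma}\label{lem:convex}
For every convex $K\subseteq\R^N$ and every $t>0$:
\begin{enumerate}
\item[(a)] $\gamma\{x\notin K:\dist(x,K)\le t\}\le4N^{1/4}t$;
\item[(b)] $\Pr[\xi\in K,\ \rho_t\xi+\sigma_t\zeta\notin K]\le16N^{1/4}\sigma_t$;
\item[(c)] $\gamma(K\setminus e^{-t}K)\le t\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), integrate Ball's bound over the parallel sets of $K$, which are convex.

For (b), let $\phi(x)=\max\{0,1-\dist(x,K)/\sigma_t\}$. By (a), $\E|\phi-\one_K|\le4N^{1/4}\sigma_t$ and $\E\|\nabla\phi\|\le4N^{1/4}$. Consider the path $\xi\cos\alpha+\zeta\sin\alpha$ for $0\le\alpha\le\arcsin\sigma_t\le2\sigma_t$. At each time its position and velocity are independent standard Gaussians. So the expected absolute change of $\phi$ along the path is at most $8N^{1/4}\sigma_t$. Replacing $\phi$ by $\one_K$ at both ends gives (b).

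For (c), note that $K$ meets each ray from the origin in an interval. Given the direction of $\xi$, the event that $\xi\in K$ and $e^t\xi\notin K$ confines $\log\|\xi\|$ to an interval of length $t$. The density of $\log\|\xi\|$ is at most $2(N/2e)^{N/2}/\Gamma(N/2)\le\sqrt N$.
\end{proof}

\begin{lemma}\label{lem:dual}
If a relaxation $\cM$ has size $r$, then $\{X:\val_\cM(X)\le t\}$ has size at most $r+p+n+1$.
\end{lemma}

\begin{proof}
Let $(\cL,\cA)$ describe $\cM$. Pick a feasible point at which $\cA$ has maximal rank, and let $\mathcal W$ be its range. By convexity, $\mathcal W$ contains the range of $\cA$ at every feasible point. Add to $\cL$ the equations saying that $\cA$ vanishes on $\mathcal W^\perp$, and restrict $\cA$ to $\mathcal W$. The description is now strictly feasible. By strong duality, $\ip{M,\Sigma}\le t$ holds on $\cM$ if and only if there are $Y\succeq0$ and $a\ge0$ with
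\[
t-\ip{M,\Sigma}=\ip{Y,\cA(M,y)}+a\qquad\text{for all }(M,y)\in\cL .
\]
These are linear equations in $(\Sigma,Y,a)$. Since $\cM$ consists of PSD matrices, $\val_\cM(X)\le t$ if and only if some such $\Sigma$ satisfies $\Sigma\succeq XX^T/n$. This last constraint is $\left(\begin{smallmatrix}\Sigma&X\\X^T&nI\end{smallmatrix}\right)\succeq0$.
\end{proof}

Our last tool passes from thresholds to total variation. It is in the spirit of Birg\'e's approximation of monotone densities~\cite{Bir87}.

\begin{lemma}\label{lem:tv}
Let $f$ be a seminorm on $\R^N$, let $S$ be independent of $\xi$, and let $J\ge10$ be an integer. Suppose that every sublevel set $K$ of $f$ satisfies $\Pr[\one_K(\xi)\ne\one_K(\xi+S)]\le J^{-4}$. Then the laws of $f(\xi)$ and $f(\xi+S)$ are within $C\log(NJ)/J$ in total variation.
\end{lemma}

\begin{proof}
We may assume that $\max_{\|x\|=1}f(x)=1$. Then $|\ip{u,x}|\le f(x)\le\|x\|$ for some unit vector $u$. For fixed $s$, let $\Psi_s(t)=\Pr[f(\xi+s)\le t]$. This lies in $(0,1)$ for $t>0$ and tends to $0$ as $t\to0$. Marginals of log-concave functions are log-concave~\cite{Pre73}, so $h_s=\log\Psi_s$ is concave on $(0,\infty)$. In particular $\Psi_s$ is continuous and strictly increasing, and $f(\xi+s)$ has density $\Psi_sh_s'$.

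Let $t_j=\Psi_0^{-1}(j/J)$ for $1\le j<J$. By hypothesis $\E|\Psi_S(t_j)-j/J|\le J^{-4}$. So with probability at least $1-1/J$, the value $s$ of $S$ satisfies $|\Psi_s(t_j)-j/J|\le J^{-2}$ for all $j$. By convexity of total variation, it suffices to compare $f(\xi)$ with $f(\xi+s)$ for such an $s$.

Let $b_j$ and $\tilde b_j$ be the slopes of the chords of $h_0$ and $h_s$ over $[t_j,t_{j+1}]$. The $b_j$ are positive and nonincreasing, and
\[
\frac{\tilde b_j}{b_j}\ge\frac{\log\frac{j+1-1/J}{j+1/J}}{\log\frac{j+1}j}\ge1-\frac4J .
\]
For $2\le j\le J-3$, concavity gives $h_s'\ge\tilde b_{j+1}$ and $h_0'\le b_{j-1}$ almost everywhere on $[t_j,t_{j+1}]$. Also $\Psi_s/\Psi_0\ge1-2/j$ there. On this interval, therefore,
\[
1-\frac{\Psi_s'}{\Psi_0'}\le\frac2j+\frac4J+\log\frac{b_{j-1}}{b_{j+1}} .
\]
Each of these intervals has mass $1/J$ under $\Psi_0$, and the rest of the line has mass $4/J$. Summing, the total variation distance is
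\[
\int(\Psi_0'-\Psi_s')_+\le\frac1J\Big(8+2\log J+2\log\frac{b_1}{b_{J-2}}\Big).
\]
It remains to bound the ratio of slopes. The bounds on $f$ give $t_1\ge1/J$ and $t_{J-1}\le\sqrt{NJ}$. Lemma~\ref{lem:convex}(c) gives $1/J\le\sqrt N\log(t_2/t_1)$, so $t_2-t_1\ge1/(J^2\sqrt N)$. Hence $b_1\le J^2\sqrt N$ and $b_{J-2}\ge1/(J\sqrt{NJ})$, and the ratio is at most $NJ^4$.
\end{proof}

\section{Conclusions and future directions}\label{sec:conclusion}

In high dimension, searching over small sets of coordinates is an optimal semidefinite test for Sparse PCA, up to constants in the sample size and in the exponent of the size. This holds from polynomial size up to exhaustive search, and it concerns detection itself.

The main open problem is the range of $p$. We expect that for constant $\lambda$ it suffices to assume $p\ge n^{1+\eps}$. Our pseudo-distribution does not appear to reach this far. For smaller $p$ the spike shifts global statistics, such as $\|X\|^2$, by more than the permitted smoothing can hide, and the data sets in its support would have to reproduce these shifts.

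A second problem is to treat programs whose constraints depend nonlinearly on the data, as when the inequality $x^T\hS x\ge t$ is given to SoS as an axiom. The resulting tests need not be convex. Section~\ref{sec:ext} shows that some restriction on such programs will be needed.

Finally, our argument uses that the signal occupies few rows. It would be interesting to prove a bound without margin for dense signals, such as those of Tensor PCA.

\begin{thebibliography}{HKKLMT26}

\bibitem[AXK17]{AXK17} B.~Amos, L.~Xu and J.~Z. Kolter. Input convex neural networks. \emph{ICML}, 2017.

\bibitem[Bal93]{Bal93} K.~Ball. The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.} 10, 1993.

\bibitem[BB19]{BB19} M.~Brennan and G.~Bresler. Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. \emph{COLT}, 2019.

\bibitem[Bir87]{Bir87} L.~Birg\'e. Estimating a density under order restrictions: nonasymptotic minimax risk. \emph{Ann. Statist.} 15, 1987.

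\bibitem[BR13a]{BR13a} Q.~Berthet and P.~Rigollet. Optimal detection of sparse principal components in high dimension. \emph{Ann. Statist.} 41, 2013.

\bibitem[BR13b]{BR13b} Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.

\bibitem[BS06]{BS06} J.~Baik and J.~W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97, 2006.

\bibitem[CJ13]{CJ13} V.~Chandrasekaran and M.~I. Jordan. Computational and statistical tradeoffs via convex relaxation. \emph{PNAS} 110, 2013.

\bibitem[CL26]{CL26} X.~Chen and S.~Li. Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728, 2026.

\bibitem[dAGJL07]{dAGJL07} A.~d'Aspremont, L.~El~Ghaoui, M.~I. Jordan and G.~Lanckriet. A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Review} 49, 2007.

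\bibitem[DKLP25]{DKLP25} I.~Diakonikolas, D.~M. Kane, S.~Liu and T.~Pittas. PTF testing lower bounds for non-Gaussian component analysis. \emph{FOCS}, 2025.

\bibitem[DKWB24]{DKWB24} Y.~Ding, D.~Kunisky, A.~S. Wein and A.~S. Bandeira. Subexponential-time algorithms for sparse PCA. \emph{Found. Comput. Math.} 24, 2024.

\bibitem[Exp26]{BI26} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

\bibitem[GMZ17]{GMZ17} C.~Gao, Z.~Ma and H.~H. Zhou. Sparse CCA: adaptive estimation and computational barriers. \emph{Ann. Statist.} 45, 2017.

\bibitem[HKK+26]{HKKLMT26} J.-T. Hsieh, D.~M. Kane, P.~K. Kothari, J.~Li, S.~Mohanty and S.~Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850, 2026.

\bibitem[HKP+17]{HKPRSS17} S.~B. Hopkins, P.~K. Kothari, A.~Potechin, P.~Raghavendra, T.~Schramm and D.~Steurer. The power of sum-of-squares for detecting hidden structures. \emph{FOCS}, 2017.

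\bibitem[HL24]{HL24} C.~Hertrich and G.~Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem[HSV20]{HSV20} G.~Holtzman, A.~Soffer and D.~Vilenchik. A greedy anytime algorithm for sparse PCA. \emph{COLT}, 2020.

\bibitem[Joh01]{Joh01} I.~M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29, 2001.

\bibitem[KL26]{KL26} P.~K. Kothari and A.~D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem[KNV15]{KNV15} R.~Krauthgamer, B.~Nadler and D.~Vilenchik. Do semidefinite relaxations solve sparse PCA up to the information limit? \emph{Ann. Statist.} 43, 2015.

\bibitem[KOS08]{KOS08} A.~Klivans, R.~O'Donnell and R.~Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.

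\bibitem[LRS15]{LRS15} J.~R. Lee, P.~Raghavendra and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}, 2015.

\bibitem[MRZ15]{MRZ15} A.~Montanari, D.~Reichman and O.~Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. \emph{NIPS}, 2015.

\bibitem[MW15]{MW15} T.~Ma and A.~Wigderson. Sum-of-squares lower bounds for sparse PCA. \emph{NIPS}, 2015. arXiv:1507.06370.

\bibitem[Pis86]{Pis86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.

\bibitem[PR20]{PR20} A.~Potechin and G.~Rajendran. Machinery for proving sum-of-squares lower bounds on certification problems. arXiv:2011.04253, 2020.

\bibitem[Pr\'e73]{Pre73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.

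\end{thebibliography}
\end{document}
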